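# Reweighted hybrid subgradient extragradient algorithm for pseudomonotone equilibrium problems and common fixed points of many nonexpansive mappings: strong convergence and evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khonchaliew, Khamdam, Petrot and Plubtieng stated a strong convergence theorem for a parallel viscosity algorithm that selects a common solution of a pseudomonotone equilibrium problem and the fixed point problems of $M$ nonexpansive mappings in a Hilbert space. We show that their statement fails for two plane rotations. Under their hypotheses on the data, we construct a randomized algorithm that converges strongly to the intended point for every outcome of its random draws. It brings the largest fixed point residual to relative accuracy $\varepsilon$, in root mean square, with
$$O\big(M\ln M\,\varepsilon^{-2/3}+(M\ln M)^{3/5}\varepsilon^{-2}\big)$$
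evaluations of individual mappings. The same bound holds for the equilibrium residual if the bifunction is monotone, or pseudomonotone in a quantitative sense. In $\ell^2$, for $M\ge2$ and small $\varepsilon$, every method that calls the mappings in a nonadaptive order needs $\Omega(M\varepsilon^{-2})$ evaluations, and every randomized method needs $\Omega(M\varepsilon^{-2/3}+\varepsilon^{-2})$. Thus our bound is optimal up to a factor $\ln M$ when $M\ge\varepsilon^{-10/3}$, and its order in $\varepsilon$ is optimal for each fixed $M\ge2$.

**Keywords:** Equilibrium problems, common fixed points, pseudomonotone bifunction, nonexpansive mapping, subgradient extragradient method, oracle complexity.

**2020 MSC:** 47H09, 47J25, 65K15, 90C33, 90C60.

## 1. Introduction

Fixed point problems and equilibrium problems provide a common language for feasibility, optimization and game-theoretic models. When a model has many constraints, each represented by a mapping, the number of evaluations of these mappings is a basic measure of the cost of an algorithm.

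Let $H$ be a real Hilbert space, and let $F(S)$ denote the fixed point set of a nonexpansive mapping $S:H\to H$. Extending the viscosity method of Moudafi [17], Marino and Xu [16] studied
$$x_{k+1}=\alpha_k\gamma h(x_k)+(I-\alpha_kA)Sx_k. \tag{1.1}$$
Here $A$ is a strongly positive bounded linear operator with coefficient $\beta$, $h$ is a contraction with coefficient $\rho$, and $0<\gamma<\beta/\rho$. For suitable $\alpha_k$, the limit solves the variational inequality for $A-\gamma h$ over $F(S)$.

The equilibrium problem [3] for a bifunction $f:H\times H\to\mathbb R$ and a nonempty closed convex set $C\subset H$ is
$$\text{find }x^*\in C\text{ such that }f(x^*,y)\ge0\quad\text{for all }y\in C. \tag{1.2}$$
Its solution set is denoted by $EP(f,C)$. Tran et al. [20] solved pseudomonotone problems by an extragradient method. Hieu [12], following Censor et al. [7], replaced the feasible set of the second subproblem by a half-space. Xie et al. [22] combined this step with inertia, adaptive step sizes and one fixed point constraint.

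For nonexpansive mappings $S_1,\dots,S_M$, parallel methods evaluate the whole family and keep the farthest candidate; see Hieu et al. [13]. In 2024, Khonchaliew et al. [14] proposed such a method of viscosity type. From an inertial point $w_k$ they compute a subgradient extragradient point $z_k$ and set
$$\begin{cases}u_k^i=\alpha_k\gamma h(w_k)+(I-\alpha_kA)S_iz_k,\quad i=1,\dots,M,\\ x_{k+1}=\text{a point farthest from }w_k\text{ among }u_k^1,\dots,u_k^M.\end{cases} \tag{1.3}$$
Their Theorem 3.5 asserts strong convergence to $\tilde p=P_\Omega(I-A+\gamma h)(\tilde p)$, where $\Omega$ is the common solution set. It gives no rate, and Example 4.1 below shows that the assertion needs correction.

We measure progress by the largest residual $\max_i\|x-S_ix\|$. For one mapping, order $\varepsilon^{-1}$ evaluations are sufficient and necessary to reach accuracy $\varepsilon$ [15, 19]; see [4] for recent extensions. For a general family, the best dimension-free bound known to us is $O(M\varepsilon^{-2})$. It follows from the usual telescoping estimate for relaxed or hybrid versions of the farthest-point rule.

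Variance-reduced Halpern iterations [5] control the residual of the mean mapping, and the hierarchical methods of [9] control gap functions of monotone problems. Neither addresses the largest individual residual. The closest quantitative results are those of Carmon et al. [6] and Asi et al. [1]. Up to logarithmic factors, they show that minimizing the maximum of $M$ convex Lipschitz functions costs $M\varepsilon^{-2/3}+\varepsilon^{-2}$ value and subgradient queries. This covers metric projections, whose residuals are distance functions. The residual of a general nonexpansive mapping need not be convex, and evaluating the mapping does not supply a subgradient of it.

In this paper, we obtain strong convergence to $\tilde p$ under the hypotheses of [14] on the data, together with the evaluation bound
$$O\big(M\ln M\,\varepsilon^{-2/3}+(M\ln M)^{3/5}\varepsilon^{-2}\big) \tag{1.4}$$
for the root mean square of the largest fixed point residual. Under the additional assumption (A5) below, the bound also applies to the equilibrium residual. We further prove that, in $\ell^2$, parallel methods, cyclic methods and methods sampling from a fixed distribution cannot improve on $M\varepsilon^{-2}$.

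Our algorithm uses the extragradient step with auxiliary parameters from [14], the hybrid projection of Haugazeau [11] and Nakajo and Takahashi [18], and multiplicative reweighting as in Clarkson [8] and Freund and Schapire [10]. The new ingredient is an averaging argument. Reweighting ensures that each mapping has an unusually large residual at only $O(\ln M)$ of the recorded points. We average points from periods in which the iterates move little. In the analysis, each exceptional point can then be replaced by a nearby good one.

Section 2 collects the tools. Section 3 presents the algorithm and the main theorem. Section 4 contains the counterexample to the theorem for (1.3) and the lower bounds.

## 2. Preliminaries

We write $P_Z$ for the metric projection onto a nonempty closed convex set $Z$. Recall that $x=P_Zu$ if and only if $x\in Z$ and $\langle u-x,q-x\rangle\le0$ for all $q\in Z$.

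**Definition 2.1.** A bifunction $f:H\times H\to\mathbb R$ is

(i) *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* on $C$ if, for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$;

(iii) *Lipschitz-type continuous* on $H$ if, for some $c>0$,
$$f(x,z)-f(x,y)-f(y,z)\le c\big(\|x-y\|^2+\|y-z\|^2\big)\quad\text{for all }x,y,z\in H.$$

**Definition 2.2.** A mapping $S:H\to H$ is *nonexpansive* if it is $1$-Lipschitz. A bounded linear operator $A$ is *strongly positive with coefficient* $\beta>0$ if $\langle Ax,x\rangle\ge\beta\|x\|^2$ for all $x$.

**Lemma 2.3** ([2]). *If $S$ is nonexpansive, $x_k\rightharpoonup x$ and $\|x_k-Sx_k\|\to0$, then $Sx=x$.*

**Lemma 2.4** ([2]). *Let $\phi:H\to\mathbb R$ be convex and lower semicontinuous, and let $Z$ be nonempty, closed and convex. Then $\phi+\frac12\|\cdot-x\|^2$ has a unique minimizer $y$ on $Z$. There is $\xi\in\partial\phi(y)$ with $\langle x-\xi-y,q-y\rangle\le0$ for all $q\in Z$. In particular,*
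$$\phi(q)-\phi(y)\ge\langle x-y,q-y\rangle\quad\text{for all }q\in Z.$$

The next lemma is a form of Zarantonello's inequality [23]. It will take the place of convexity of the residual.

**Lemma 2.5.** *Let $S$ be nonexpansive, and let $v_1,\dots,v_n$ have mutual distances at most $\Delta$. Put $a=\frac1n\sum_tv_t$ and $\bar r=\frac1n\sum_t\|v_t-Sv_t\|$. Then*
$$\|a-Sa\|\le\bar r+\sqrt{2\Delta\bar r}.$$

*Proof.* Put $R=I-S$. Nonexpansiveness gives $\|Rv_t-Ra\|^2\le2\langle Rv_t-Ra,v_t-a\rangle$. Since $\sum_t(v_t-a)=0$ and $\|v_t-a\|\le\Delta$,
$$\frac1n\sum_t\|Rv_t-Ra\|^2\le\frac2n\sum_t\langle Rv_t,v_t-a\rangle\le2\Delta\bar r.$$
Now average $\|Ra\|\le\|Rv_t\|+\|Rv_t-Ra\|$ and apply the Cauchy–Schwarz inequality. □

## 3. Main results

Let $S_1,\dots,S_M:H\to H$ be nonexpansive, with $M\ge2$. A single mapping can be listed twice. Suppose that
$$\Omega:=EP(f,C)\cap\bigcap_{i=1}^MF(S_i)\ne\emptyset.$$
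We use the assumptions of [14]:

- **(A1)** $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$.
- **(A2)** $f(x,\cdot)$ is convex, subdifferentiable and lower semicontinuous on $H$ for each $x\in H$.
- **(A3)** $f$ is pseudomonotone on $C$.
- **(A4)** $f$ is Lipschitz-type continuous on $H$, with constant $c$.

Under these assumptions, $f(x,x)=0$ on $C$ and $EP(f,C)$ is closed and convex; see [20]. Hence $\Omega$ is closed and convex.

Let $A$ be strongly positive with coefficient $\beta$, let $h$ be a contraction with coefficient $\rho\in(0,1)$, and let $0<\gamma<\beta/\rho$. Then $A-\gamma h$ is Lipschitz and strongly monotone. Fix $\alpha>0$ such that
$$U=I-\alpha(A-\gamma h)$$
is a contraction, and denote its coefficient by $\kappa<1$. For example, $\alpha=(\beta-\gamma\rho)/(\|A\|+\gamma\rho)^2$ works. The unique fixed point $\tilde p$ of $P_\Omega U$ is the point of $\Omega$ characterized by
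$$\langle U\tilde p-\tilde p,q-\tilde p\rangle\le0\quad\text{for all }q\in\Omega. \tag{3.1}$$
Equivalently, $\tilde p=P_\Omega(I-A+\gamma h)(\tilde p)$.

An *evaluation* is the computation of one value $S_ix$. The fixed point residuals are
$$r_i(x)=\|x-S_ix\|,\qquad r(x)=\max_{1\le i\le M}r_i(x).$$
They are $2$-Lipschitz. The equilibrium residual is
$$r_0(x)=\|x-J(x)\|,\qquad J(x)=\operatorname*{arg\,min}_{y\in C}\{f(x,y)+2c\|y-x\|^2\}.$$
It vanishes exactly on $EP(f,C)$. Only for the estimate of $r_0$, we use a quantitative form of (A3):

- **(A5)** There is $\Theta>0$ such that $f(y,x)\le\Theta\max\{0,-f(x,y)\}$ for all $x,y\in C$.

**Remark 3.1.** Monotone bifunctions satisfy (A5) with $\Theta=1$. If $f(x,y)=g(x)f_0(x,y)$, where $f_0$ is monotone and $0<\inf_Cg\le\sup_Cg<\infty$, then (A5) holds with $\Theta=\sup_Cg/\inf_Cg$.

The algorithm runs in *stages*. A stage is divided into *windows*, a window into *blocks*, a block into *rounds*, and a round into *moves*. Each stage has an anchor $u$, and we write
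$$Q(x)=\{q\in H:\langle u-x,q-x\rangle\le0\}.$$

**Algorithm 3.2** (Reweighted hybrid subgradient extragradient algorithm).

**Initialization.** Choose $a_0\in H$, $\lambda_0>0$, $\tau\in(0,1)$ and $0<\sigma\le\eta<1/\tau$. Put
$$\lambda=\lambda_0,\qquad c_0=\sigma(1/\eta-\tau),\qquad L=\lceil2\log_2M\rceil.$$
Let $B_*$ be the largest number in $\{1,2,4,\dots\}$ with $B_*^5\le LM$. Set $j=0$.

**A move** from the current point $x$ with index $i$ consists of the following operations.

(a) Compute
$$y=\operatorname*{arg\,min}_{q\in C}\{\eta\lambda f(x,q)+\tfrac12\|q-x\|^2\}.$$
Using Lemma 2.4, take a subgradient $\xi$ of $f(x,\cdot)$ at $y$ such that
$$C\subset T:=\{q:\langle x-\eta\lambda\xi-y,q-y\rangle\le0\}.$$

(b) Compute
$$z=\operatorname*{arg\,min}_{q\in T}\{\sigma\lambda f(y,q)+\tfrac12\|q-x\|^2\},\qquad E=\|x-y\|^2+\|y-z\|^2.$$
If $2\lambda[f(x,z)-f(x,y)-f(y,z)]>\tau E$, halve $\lambda$ and return to (a). The value of $\lambda$ is never reset.

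(c) Let $x'$ and $x''$ be the starting points of the current block and window. Define
$$C_f=\{q:\|z-q\|^2\le\|x-q\|^2-c_0E\},\qquad C_S=\{q:\|S_ix-q\|\le\|x-q\|\},$$
$$\Pi=C_f\cap C_S\cap Q(x)\cap Q(x')\cap Q(x'').$$
The new current point is $x^+=P_\Pi u$. The *gain* of the move is $\|x^+-u\|^2-\|x-u\|^2$.

**Step 1.** Start stage $j$ with
$$u=Ua_j,\qquad x=u,\qquad B=B_j:=\min\{2^j,B_*\},\qquad W=2^j/B.$$
Perform $W$ consecutive windows. Each window has $2B$ blocks, and each block has $2L$ rounds. At the start of each window, set the weights $\omega_1=\dots=\omega_M=1$. Round $t$ consists of Steps 2–4.

**Step 2.** Evaluate all mappings at the current point $x$. Make one move with an index that maximizes $r_i(x)$.

**Step 3.** Put $\pi_i=\omega_i/\sum_l\omega_l$. Make $M$ moves, drawing a fresh index from $\pi$ for each.

**Step 4.** Choose one of the $M$ moves of Step 3 uniformly at random. Let $v_t$ be its starting point and $g_t$ its gain. Evaluate all mappings at $v_t$, and put
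$$m_t=\sum_i\pi_ir_i(v_t),\qquad \ell_{t,i}=\min\Big\{1,\frac{r_i(v_t)}{12Bm_t}\Big\},$$
with $\ell_{t,i}=0$ if $m_t=0$. Replace each $\omega_i$ by $\omega_i(1+\ell_{t,i})$. The *score* of the round is
$$s_t=G_t+M(g_t+m_t^2),$$
where $G_t$ is the total gain of its $M+1$ moves.

**Step 5.** After the last round of the stage, give each block and window the sum of the scores of its rounds. Select a window of least score. In it, select $B$ blocks of least score, and in each of these select $L$ rounds of least score. Let $\mathcal T$ be the set of the $BL$ selected rounds, and put
$$a_{j+1}=\frac1{BL}\sum_{t\in\mathcal T}v_t.$$

**Step 6.** Put $j:=j+1$ and return to Step 1.

**Remark 3.3.**

(i) The algorithm does not use $c$, $\Theta$, a target accuracy or the distance to $\Omega$. The set $\Pi$ is an intersection of at most five half-spaces.

(ii) By (A4), no halving occurs when $\lambda\le\tau/(2c)$. Hence
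$$\lambda\ge\underline\lambda:=\min\{\lambda_0,\tau/(4c)\},$$
and the whole run has at most $\log_2(\lambda_0/\underline\lambda)$ halvings.

(iii) Stage $j$ has $4L2^j$ rounds, each using $3M$ evaluations. Thus $a_{j+1}$ is obtained after
$$N_j=12LM(2^{j+1}-1) \tag{3.2}$$
evaluations in total. Since $2(M+1)\le3M$, at most $N_j+2\log_2(\lambda_0/\underline\lambda)$ convex programs involving $f$ have been solved by then.

We begin with the estimate for one extragradient step, which follows the argument of [14, Lemma 3.4].

**Lemma 3.4.** *The points accepted in a move satisfy, for all $q\in C$,*
$$2\sigma\lambda f(y,q)\ge\|z-q\|^2-\|x-q\|^2+c_0E. \tag{3.3}$$
*Consequently $EP(f,C)\subset C_f$, and*
$$f(y,q)\ge-\frac{\sqrt{2E}}{\sigma\underline\lambda}\|q-x\|\quad\text{for all }q\in C. \tag{3.4}$$

*Proof.* The subgradient inequality and $z\in T$ give
$$\eta\lambda[f(x,z)-f(x,y)]\ge\langle x-y,z-y\rangle.$$
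Since $C\subset T$, Lemma 2.4 gives
$$\sigma\lambda[f(y,q)-f(y,z)]\ge\langle x-z,q-z\rangle.$$
Combining these inequalities with the acceptance test in (b), we obtain
$$\begin{aligned}2\sigma\lambda f(y,q)&\ge2\langle x-z,q-z\rangle+\frac{2\sigma}\eta\langle x-y,z-y\rangle-\sigma\tau E\\&=\|z-q\|^2-\|x-q\|^2+\Big(1-\frac\sigma\eta\Big)\|x-z\|^2+c_0E.\end{aligned}$$
This proves (3.3), because $\sigma\le\eta$. If $q\in EP(f,C)$, then $f(y,q)\le0$ by (A3), so $q\in C_f$. Finally, for every $q\in H$,
$$\|x-q\|^2-\|z-q\|^2\le2\|x-z\|\|x-q\|\le2\sqrt{2E}\,\|x-q\|. \tag{3.5}$$
Inequalities (3.3) and (3.5) imply (3.4). □

Put
$$D=\max\Big\{\|a_0-\tilde p\|,\frac{\|U\tilde p-\tilde p\|}{1-\kappa}\Big\}.$$

**Lemma 3.5.** *Algorithm 3.2 is well defined, and the following statements hold for every outcome of the draws.*

(i) *A move from $x$ with index $i$ and gain $g$ satisfies*
$$\|x^+-x\|^2\le g,\qquad r_i(x)^2\le4g,\qquad E\le8g/c_0^2.$$

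(ii) *Any two current points in a block or window of total gain $G$ are at distance at most $2\sqrt G$.*

(iii) *For every $j$,*
$$\|a_{j+1}-\tilde p\|^2\le\langle Ua_j-\tilde p,a_{j+1}-\tilde p\rangle. \tag{3.6}$$
*Moreover, $\|a_j-\tilde p\|\le D$, and the total gain of each stage is at most $D^2$.*

*Proof.* We claim that $\Omega\subset Q(x)$ for every current point of a stage. This holds initially because $Q(u)=H$. If it holds up to a given move, then Lemma 3.4 and nonexpansiveness give $\Omega\subset\Pi$. Thus $x^+$ exists, and $\Pi\subset Q(x^+)$ by the characterization of the projection. The claim follows.

We also have
$$q\in Q(x)\quad\Longrightarrow\quad\|q-x\|^2\le\|q-u\|^2-\|x-u\|^2. \tag{3.7}$$

(i) The first inequality is (3.7) with $q=x^+$. Since $x^+\in C_S$, we have $r_i(x)\le2\|x^+-x\|$. Since $x^+\in C_f$, (3.5) gives $c_0E\le2\sqrt{2E}\|x^+-x\|$. The other two inequalities follow.

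(ii) Every current point of a block lies in $Q(x')$, and gains are nonnegative. By (3.7), each such point is within $\sqrt G$ of $x'$. For a window, use $x''$.

(iii) The relation $\tilde p\in Q(v_t)$ reads
$$\|v_t-\tilde p\|^2\le\langle u-\tilde p,v_t-\tilde p\rangle.$$
Averaging over $\mathcal T$ proves (3.6). If $\|a_j-\tilde p\|\le D$, then
$$\|a_{j+1}-\tilde p\|\le\|Ua_j-\tilde p\|\le\kappa D+\|U\tilde p-\tilde p\|\le D.$$
By induction these bounds hold for all $j$. The total gain of the stage is $\|x-u\|^2$, where $x$ is its last point. By (3.7), this is at most $\|\tilde p-u\|^2\le D^2$. □

**Lemma 3.6.** *The score $s$ of the selected window satisfies*
$$\mathbb E s\le6D^2/W.$$
*For every outcome of the draws, it also satisfies $s\le17M^2D^2/W$.*

*Proof.* Fix a round $t$. Let $x_1,\dots,x_M$ be the starting points of the moves in Step 3, and let $i_1,\dots,i_M$ be their indices. The uniform choice in Step 4 gives $M\,\mathbb Eg_t\le\mathbb EG_t$.

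Conditionally on everything preceding the $k$th of these moves, $i_k$ has distribution $\pi$. Jensen's inequality and Lemma 3.5(i) therefore give
$$M\,\mathbb Em_t^2\le\mathbb E\sum_{k=1}^M\sum_{i=1}^M\pi_ir_i(x_k)^2=\mathbb E\sum_{k=1}^Mr_{i_k}(x_k)^2\le4\,\mathbb EG_t.$$
Hence $\mathbb Es_t\le6\,\mathbb EG_t$.

Next, let $x$ be the starting point of the round. Step 2 ensures that $r(x)\le2\sqrt{G_t}$. At most $M$ moves lead from $x$ to $v_t$, so $\|v_t-x\|\le\sqrt{MG_t}$. It follows that $m_t\le r(v_t)\le4\sqrt{MG_t}$, and so
$$s_t\le(1+M+16M^2)G_t\le17M^2G_t.$$
Both assertions follow from $Ws\le\sum_ts_t$ and $\sum_tG_t\le D^2$, with the sums taken over the stage. □

The next lemma is the main estimate. The selected window has diameter at most $2\sqrt s$, and averaging improves on this scale by a factor of order $B^{3/2}$.

**Lemma 3.7.** *Let $a=a_{j+1}$, and let $s$ be the score of the window selected in stage $j$. Then*
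$$r(a)\le23\sqrt s\,B^{-3/2}. \tag{3.8}$$
*If (A5) holds, then also $r_0(a)\le K\sqrt s\,B^{-3/2}$, where $K$ depends only on $\Theta,c,\lambda_0,\tau,\sigma,\eta$.*

*Proof.* A selected block has score at most $s/B$, and a selected round has score at most $s/(BL)$. Since $LM\ge B^5$,
$$g_t+m_t^2\le\frac{s}{BLM}\le\frac s{B^6}\quad\text{for }t\in\mathcal T. \tag{3.9}$$
Scores are at least as large as gains. By Lemma 3.5(ii), the points $v_t$, $t\in\mathcal T$, have mutual distances at most $2\sqrt s$. Those in the same selected block have mutual distances at most $2\sqrt{s/B}$.

*The weights.* In each round, the sum of the weights is multiplied by
$$1+\sum_i\pi_i\ell_{t,i}\le1+\frac1{12B}.$$
A window has $4BL$ rounds, so its final sum of weights is at most $Me^{L/3}$. Fix $i$. Since $1+\ell\ge2^\ell$ on $[0,1]$, the final weight $\omega_i$ is at least $2^{\sum_t\ell_{t,i}}$. Thus, summing over the selected window,
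$$\sum_t\ell_{t,i}\le\log_2M+\frac L{3\ln2}<L. \tag{3.10}$$

*Replacement of exceptional points.* Call $t\in\mathcal T$ exceptional if $\ell_{t,i}=1$. By (3.10), there are fewer than $L$ exceptional rounds. Each selected block therefore contains a selected round that is not exceptional.

For exceptional $t$, let $\hat v_t$ be the point of such a round in the same block. For the remaining $t\in\mathcal T$, put $\hat v_t=v_t$. The mean $\hat a$ of the points $\hat v_t$ satisfies
$$\|a-\hat a\|\le\frac L{BL}\cdot2\sqrt{s/B}=2\sqrt s\,B^{-3/2}. \tag{3.11}$$

If $t\in\mathcal T$ is not exceptional, then (3.9) gives
$$r_i(v_t)=12Bm_t\ell_{t,i}\le12\sqrt s\,B^{-2}\ell_{t,i}.$$
This includes the case $m_t=0$, because all $\pi_l$ are positive. In particular, every replacement point has residual at most $12\sqrt s\,B^{-2}$. Since $\ell_{t,i}=1$ for exceptional $t$, we obtain
$$r_i(\hat v_t)\le12\sqrt s\,B^{-2}\ell_{t,i}\quad\text{for all }t\in\mathcal T.$$
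By (3.10), the mean of these $BL$ residuals is at most $12\sqrt s\,B^{-3}$. Lemma 2.5, with $\Delta=2\sqrt s$, yields
$$r_i(\hat a)\le12\sqrt s\,B^{-3}+\sqrt{48s}\,B^{-3/2}\le19\sqrt s\,B^{-3/2}.$$
As $r_i$ is $2$-Lipschitz, (3.11) gives $r_i(a)\le23\sqrt s\,B^{-3/2}$. The point $a$ does not depend on $i$, so (3.8) follows.

*The equilibrium residual.* Assume (A5). Below, $K$ denotes constants with the stated dependence. Let $y_t$ and $E_t$ belong to the move chosen in Step 4 of round $t$. Lemma 3.5(i) and (3.9) give $\sqrt{E_t}\le K\sqrt s\,B^{-3}$ for $t\in\mathcal T$. Hence the mean $\bar y\in C$ of these points $y_t$ satisfies
$$\|a-\bar y\|\le K\sqrt s\,B^{-3}.$$

Put $b=J(a)$ and $\delta=\|a-b\|$. We have $\|b-v_t\|\le\delta+2\sqrt s$. Convexity, (A5) and (3.4) give
$$f(b,\bar y)\le\frac1{BL}\sum_{t\in\mathcal T}f(b,y_t)\le K\sqrt s\,B^{-3}(\delta+2\sqrt s).$$
Lemma 2.4 and (A4) imply
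$$2c\big(\delta^2+\|\bar y-b\|^2-\|a-\bar y\|^2\big)\le f(a,\bar y)-f(a,b)\le f(b,\bar y)+c\delta^2+c\|\bar y-b\|^2.$$
Therefore
$$\delta^2\le2\|a-\bar y\|^2+\frac{f(b,\bar y)}c\le K\big(sB^{-3}+\delta\sqrt s\,B^{-3}\big).$$
Young's inequality now gives $\delta^2\le KsB^{-3}$. □

We can now prove the main theorem.

**Theorem 3.8.** *Let $f$ satisfy (A1)–(A4), let $S_1,\dots,S_M$ be nonexpansive with $M\ge2$, and suppose that $\Omega\ne\emptyset$. Let $A$ be a strongly positive bounded linear operator with coefficient $\beta$, let $h$ be a contraction with coefficient $\rho$, and let $0<\gamma<\beta/\rho$. Then Algorithm 3.2 has the following properties.*

(i) *For every outcome of the random draws, $\{a_j\}$ converges strongly to $\tilde p=P_\Omega(I-A+\gamma h)(\tilde p)$.*

(ii) *For every $j\ge0$,*
$$\mathbb E\,r(a_{j+1})^2\le\frac{3200\,D^2}{2^jB_j^2}. \tag{3.12}$$
*For each $\varepsilon\in(0,1]$, there is an index $j_\varepsilon$, depending only on $M$ and $\varepsilon$, such that $\mathbb E\,r(a_{j+1})^2\le\varepsilon^2D^2$ for all $j\ge j_\varepsilon$ and*
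$$N_{j_\varepsilon}\le K_0\big(M\ln M\,\varepsilon^{-2/3}+(M\ln M)^{3/5}\varepsilon^{-2}\big). \tag{3.13}$$
*Here $K_0$ is an absolute constant.*

(iii) *If (A5) also holds, then $\mathbb E\,r_0(a_{j+1})^2\le K\varepsilon^2D^2$ for all $j\ge j_\varepsilon$, where $K$ depends only on $\Theta,c,\lambda_0,\tau,\sigma,\eta$.*

*Proof.* (i) Fix an outcome of the draws, and let $s^{(j)}$ be the selected score in stage $j$. Since $B_j\le B_*$, the number of windows tends to infinity. Lemma 3.6 gives $s^{(j)}\to0$, and Lemma 3.7 gives $r(a_j)\to0$. The sequence $\{a_j\}$ is bounded by Lemma 3.5. By Lemma 2.3, its weak cluster points are common fixed points.

Choose one selected round in stage $j$, and write $v^{(j)},y^{(j)},E^{(j)}$ for the data of the move chosen in its Step 4. By Lemma 3.5,
$$\|a_{j+1}-v^{(j)}\|\le2\sqrt{s^{(j)}},\qquad\|v^{(j)}-y^{(j)}\|^2\le E^{(j)}\le8s^{(j)}/c_0^2.$$
If $a_{j_n+1}\rightharpoonup x^*$, then $y^{(j_n)}\rightharpoonup x^*$, so $x^*\in C$. From (3.4) and (A1),
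$$f(x^*,q)\ge\limsup_{n\to\infty}f(y^{(j_n)},q)\ge0\quad\text{for all }q\in C.$$
Thus every weak cluster point of $\{a_j\}$ belongs to $\Omega$. By (3.1),
$$\limsup_{j\to\infty}\langle U\tilde p-\tilde p,a_{j+1}-\tilde p\rangle\le0.$$

Put $d_j=\|a_j-\tilde p\|$. Inequality (3.6) gives
$$d_{j+1}^2\le\kappa d_jd_{j+1}+\langle U\tilde p-\tilde p,a_{j+1}-\tilde p\rangle.$$
The finite number $d=\limsup_jd_j$ therefore satisfies $d^2\le\kappa d^2$. Hence $d=0$.

(ii) Lemmas 3.6 and 3.7 give $\mathbb E\,r(a_{j+1})^2\le6\cdot23^2D^2/(WB_j^3)$. Since $WB_j=2^j$, this proves (3.12).

Let $j_\varepsilon$ be the first $j$ for which
$$2^jB_j^2=\min\{8^j,2^jB_*^2\}\ge3200\,\varepsilon^{-2}.$$
Then
$$2^{j_\varepsilon}\le2\max\{3200^{1/3}\varepsilon^{-2/3},\;3200\,B_*^{-2}\varepsilon^{-2}\}.$$
Since $B_*>(LM)^{1/5}/2$ and $L=O(\ln M)$, (3.2) gives (3.13).

(iii) Combine Lemma 3.6, the second assertion of Lemma 3.7 and the definition of $j_\varepsilon$. □

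**Remark 3.9.** Without (A5), the usual joint estimate of order $M\varepsilon^{-2}$ is still available. Some round of stage $j$ has gain at most $D^2/(4L2^j)$. By Lemma 3.5(i) and (3.2), its first move satisfies
$$r(x)^2+\|x-y\|^2\le6\Big(4+\frac8{c_0^2}\Big)\frac{MD^2}{N_j}.$$

## 4. Examples and lower bounds

We first show that the theorem for (1.3) does not hold as stated.

**Example 4.1.** Regard $H=C=\mathbb C$ as a real Hilbert space. Take
$$f=0,\qquad A=I,\qquad\gamma=1,\qquad h\equiv1,\qquad S_\pm x=e^{\pm\mathrm i\pi/3}x.$$
All hypotheses of [14, Theorem 3.5] on the data hold, and $\Omega=\{0\}$. Choose zero inertia, as permitted there, and $x_0=x_1=1$. Then $z_k=w_k=x_k$, and the candidates in (1.3) are $u_k^\pm=\alpha_k+(1-\alpha_k)S_\pm x_k$. Direct expansion gives
$$|u_k^+-x_k|^2-|u_k^--x_k|^2=2\alpha_k(1-\alpha_k)\operatorname{Re}(S_+x_k-S_-x_k).$$
Thus the farthest-point rule chooses a rotated point with the larger real part.

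Suppose that $|x_k|\ge1/2$ and $|\arg x_k|\le\pi/3$. The chosen rotated point lies in the same convex sector, and so does $x_{k+1}$. Taking the inner product of $x_{k+1}$ with the unit vector along the chosen rotated point gives
$$|x_{k+1}|\ge\alpha_k/2+(1-\alpha_k)|x_k|\ge1/2.$$
By induction, $x_k$ fails to converge to $0$ for every sequence $\{\alpha_k\}\subset(0,1)$. The proof in [14] breaks at its equation (3.21): $\theta_k\|x_k-x_{k-1}\|\to0$ does not imply $\|x_k-x_{k-1}\|\to0$.

For the lower bounds, take $H=C=\ell^2$, $f=0$, $A=I$ and $h=0$. Call a family of $M$ nonexpansive mappings *admissible* if it has a common fixed point of norm at most one. For such a family, Theorem 3.8 applies with $a_0=0$, $\alpha=1$ and $D\le1$.

A *method with $N$ evaluations* successively requests $N$ values $S_i\zeta$ and returns a point $a$. The indices, query points and output are arbitrary measurable functions of a random seed and the previous answers. The method is *nonadaptive in order* if its indices depend only on the seed; its query points may still depend on the answers. Parallel methods, including (1.3), have this property because they evaluate every mapping in every iteration. So do cyclic methods and methods sampling from a fixed distribution.

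**Theorem 4.2.** *There is an absolute constant $c_*>0$ with the following property. Let $N\ge M\ge2$, and fix a method with $N$ evaluations. For each of the following inequalities, there is an admissible family on which the inequality holds with probability at least $1/2$:*

(i) $r(a)\ge c_*N^{-1/2}$;

(ii) $r(a)\ge c_*(M/N)^{1/2}$, *provided that the method is nonadaptive in order;*

(iii) $r(a)\ge c_*(M/N)^{3/2}$.

The use of hidden random directions is standard; see [21]. The construction for (iii) adapts the hidden chain of Carmon et al. [6] to nonexpansive mappings.

*Proof.* Let $P$ be the projection onto the closed unit ball. Take $n$ disjoint groups of $d$ standard basis vectors, and choose $e_t$ independently and uniformly from the $t$th group. A vector in the unit ball has at most $\delta^{-2}$ coordinates of absolute value greater than $\delta$. Hence, if $\zeta$ is independent of $e_t$,
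$$\mathbb P\big(|\langle P\zeta,e_t\rangle|>\delta\big)\le\frac1{d\delta^2}. \tag{4.1}$$
We prove each assertion for a random family with finitely many possible values. Averaging then gives a fixed family.

**Parts (i) and (ii).** Let $e_{n+1}$ be a fixed basis vector outside the groups. Put $\theta=1/(2\sqrt{n+1})$, and define
$$\Psi_t(x)=2\theta e_1+\sum_{l=1}^{t-1}\big(\langle Px,e_l\rangle-\theta/n\big)_+e_{l+1},\qquad1\le t\le n+1.$$
These mappings are nonexpansive. Fix an index $i$ and set $S_i=\Psi_{n+1}$. Let every other mapping be the projection onto $\{x:\langle x,e_{n+1}\rangle=\theta\}$. The point
$$\theta\sum_{t=1}^{n+1}\Big(2-\frac{t-1}n\Big)e_t$$
has norm at most one and is fixed by the whole family.

If $\langle Pa,e_n\rangle\le\theta/n$, then $\langle S_ia,e_{n+1}\rangle=0$, and therefore
$$r(a)\ge\max\{|\langle a,e_{n+1}\rangle|,\;|\langle a,e_{n+1}\rangle-\theta|\}\ge\frac1{4\sqrt{n+1}}. \tag{4.2}$$

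Simulate the method, answering its $t$th request to $S_i$ with $\Psi_t$ for $t<n$. Stop at its $n$th such request or at its output, whichever comes first. Let $\zeta_t$ be the $t$th point submitted to $S_i$, counting the output as a final such point. When it exists, $\zeta_t$ depends only on the seed and $e_1,\dots,e_{t-1}$.

By (4.1), for large $d$ there is probability at least $3/4$ that
$$|\langle P\zeta_t,e_l\rangle|\le\theta/n\quad\text{whenever }\zeta_t\text{ exists and }t\le l\le n.$$
On this event, all simulated answers are correct. If the method also evaluates $S_i$ fewer than $n$ times, then (4.2) holds.

For (i), take $n=N+1$. For (ii), the distribution of the requested indices does not depend on the family. Choose $i$ with expected number of requests at most $N/M$, and take $n=\lceil4N/M\rceil$. By Markov's inequality, the probability of at least $n$ requests to $S_i$ is at most $1/4$. Since $n+1\le6N/M$, (ii) follows.

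**Part (iii).** Put $n=\lceil32N/M\rceil\le33N/M$. If $n>M/2$, then $N>M^2/66$, so $(M/N)^{3/2}\le66N^{-1/2}$. In this case (iii) follows from (i), with a smaller constant.

Assume that $n\le M/2$. Put $\theta=1/(4n^{3/2})$, and define
$$Z_0=\{x:\langle x,e_1\rangle\ge4n\theta\},\qquad Z_t=\{x:\langle x,e_t-e_{t+1}\rangle\le\theta\}\quad(1\le t<n).$$
Choose distinct indices $\iota_0,\dots,\iota_{n-1}$ uniformly at random, independently of the vectors. Set $S_{\iota_t}=P_{Z_t}P$, and let all remaining mappings equal $P$. This family fixes the unit vector $n^{-1/2}\sum_te_t$.

A point $x$ at distance less than $\theta$ from every $Z_t$ satisfies
$$\langle x,e_n\rangle>(4n-1)\theta-3(n-1)\theta>\theta/2.$$
Also, $\operatorname{dist}(Pa,Z_t)\le\|Pa-a\|+r_{\iota_t}(a)\le2r(a)$. Consequently,
$$|\langle Pa,e_n\rangle|\le\theta/2\quad\Longrightarrow\quad r(a)\ge\theta/2. \tag{4.3}$$

For $0\le t\le n$, let *run $t$* be the run, with the same seed, in which all $S_{\iota_l}$ with $l\ge t$ are replaced by $P$. Run $n$ is the actual run. Run $t$ depends only on the seed, $e_1,\dots,e_t$ and $\iota_0,\dots,\iota_{t-1}$.

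Let $\mathcal G$ be the event that, for every $t<n$, every query point or output $\zeta$ of run $t$ satisfies
$$|\langle P\zeta,e_l\rangle|\le\theta/2\quad\text{for }t<l\le n.$$
By (4.1), $\mathbb P(\mathcal G)\ge3/4$ for large $d$. On $\mathcal G$, each such $P\zeta$ belongs to $Z_l$ for $t<l<n$.

Set $k_{-1}=0$. For $0\le t<n$, let $k_t$ be the first time after $k_{t-1}$ at which run $t$ requests index $\iota_t$. Put $k_t=\infty$ if there is no such time.

We claim that, on $\mathcal G$, runs $t,t+1,\dots,n$ have the same answers at all times before $k_t$. It suffices to check that restoring any $S_{\iota_l}$, $l\ge t$, changes none of the answers of run $t$ before $k_t$. For $l>t$, this follows from $P\zeta\in Z_l$.

For $l=t$, the index $\iota_t$ is not requested strictly between $k_{t-1}$ and $k_t$. This settles $t=0$. If $t\ge1$, the requests up to time $k_{t-1}$ agree with those of run $t-1$ by induction, so their points satisfy $P\zeta\in Z_t$. The claim follows.

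Condition now on the seed, the vectors and $\iota_0,\dots,\iota_{t-1}$. These determine run $t$ and $k_{t-1}$, while $\iota_t$ is uniform on at least $M/2$ indices. Therefore
$$\mathbb P\big(k_t<\infty,\ k_t-k_{t-1}\le M/16\big)\le1/8.$$
If $k_{n-1}<\infty$, then $k_{n-1}\le N\le nM/32$, so at least $n/2$ of these $n$ events occur. Markov's inequality gives $\mathbb P(k_{n-1}<\infty)\le1/4$.

With probability at least $1/2$, both $\mathcal G$ and $k_{n-1}=\infty$ hold. The actual output then equals the output of run $n-1$. By (4.3),
$$r(a)\ge\frac1{8n^{3/2}}\ge\frac1{8\cdot33^{3/2}}\Big(\frac MN\Big)^{3/2}.$$
This proves (iii). □

**Corollary 4.3.** *Let $M\ge2$, and let $\varepsilon$ be smaller than a suitable absolute constant. A method that guarantees $\mathbb E\,r(a)^2\le\varepsilon^2$ for all admissible families needs*
$$N=\Omega(M\varepsilon^{-2/3}+\varepsilon^{-2})$$
*evaluations. If it is nonadaptive in order, it needs $N=\Omega(M\varepsilon^{-2})$. In particular, (3.13) is optimal up to a factor $O(\ln M)$ when $M\ge\varepsilon^{-10/3}$.*

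*Proof.* A method with fewer than $M$ evaluations can be padded to have $M$. For small $\varepsilon$, Theorem 4.2(iii) excludes this case. For $N\ge M$, the lower bounds follow by squaring the inequalities of Theorem 4.2 and taking expectations. Finally, $M\ge\varepsilon^{-10/3}$ implies that the first term of (3.13) dominates the second. □

## 5. Conclusions

Under the hypotheses of [14] on the data, Algorithm 3.2 converges strongly to the prescribed common solution. Its bound for the root mean square of the largest fixed point residual improves, for large $M$ and small $\varepsilon$, on what any method with a nonadaptive order of evaluation can guarantee in $\ell^2$. The bound is optimal up to $\ln M$ when $M\ge\varepsilon^{-10/3}$, and it has the optimal order in $\varepsilon$ for fixed $M\ge2$.

Two questions remain open. First, we do not know whether the coefficient $(M\ln M)^{3/5}$ of $\varepsilon^{-2}$ can be reduced. Second, the improved estimate for the equilibrium residual is proved under (A5), and we do not know whether (A3) suffices.

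The bounds concern residuals; no rate is claimed for $\|a_j-\tilde p\|$. The saving is in evaluations, and in the combined number of evaluations and convex programs. The number of convex programs alone can exceed that of a parallel method.
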